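\documentclass[journal, 9pt]{IEEEtran}

\usepackage[fleqn]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{definition}{\bfseries Definition}

\def\Z{{\mathbb Z}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\N{\mathcal{N}}
\def\E{\mathcal{E}}
\def\C{\mathcal{C}}
\def\H{\mathcal{H}}
\def\view{{\sf View}}

\title{A Token-Moving Proof of Privacy in\\ Distributed Average Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the privacy theorem of Gupta, Katz and Chopra for
distributed average consensus on bounded integer inputs. The theorem concerns
an undirected network whose links are private during an initial masking phase.
It states that colluding passive adversarial agents who do not form a vertex
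cut learn nothing about the honest agents' inputs beyond their sum. We regard
each input as a pile of tokens. Moving one token between two honest neighbors
is offset by subtracting one from a random value that the adversary does not
see, and such moves connect any two admissible inputs. This is the whole
proof. It uses no rank computation, spanning tree or conditional distribution,
and it relies on no outside result.
\end{abstract}

\section{\bfseries Introduction}
\label{sec:intro}

In distributed average consensus, each agent of a network starts with a number
and must learn the average of all the numbers by talking only to its
neighbors. The usual algorithms expose an agent's number to those neighbors.
This is a concern when some agents are {\em passive adversaries}, who run the
algorithm correctly but pool their observations.

Gupta, Katz and Chopra~\cite{gkc18} address this concern for bounded integer
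inputs by masking the inputs before consensus begins. Neighbors exchange random
values over private links, and the resulting masks cancel in the total. Their
main theorem says that adversarial agents who do not form a vertex cut learn
only the sum of the honest inputs, however much computing power they have.

We present a proof of this theorem, with the same hypotheses and conclusion, in
which the only calculation is
\[
(x_i-1)-(r-1)=x_i-r, \qquad (x_j+1)+(r-1)=x_j+r.
\]

\subsection{\bfseries Prior Work}

{\bf Linear-algebraic proofs} find the distribution of the masks. The proof
in~\cite{gkc18} uses the rank of the incidence matrix to select a spanning tree
and shows that the tree produces uniform zero-sum masks. It restores the other
edges by induction, passes from masks to masked inputs, and finally conditions
on the values known to the adversary. The version for real inputs~\cite{gkc19}
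has the same plan. Chaum's earlier analysis of the dining cryptographers
protocol~\cite{chaum} is essentially the case of addition modulo $2$. It
computes the rank of the incidence matrix and counts the solutions of a linear
system.

{\bf Secure aggregation} uses the same kind of masks. Abbe et al.,
2012~\cite{abbe} and Bonawitz et al., 2017~\cite{bonawitz} treat complete
graphs, and Bell et al., 2020~\cite{bell} treat sparse ones. The last two works
rest on the fact that the masked inputs are uniform subject to their sum. Zhao
and Sun, 2022~\cite{zhao} show that connectivity of the honest users
characterizes the feasibility of secure summation with groupwise keys. Our
proof does not need to find the distribution of the masked inputs.

{\bf Proofs for Gaussian masks} give approximate privacy. Gupta et al.,
2020~\cite{ggcv} use the spectrum of the graph Laplacian. Sabater et al.,
2020~\cite{sabater} spread the difference between two inputs over the honest
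graph along a spanning tree. That idea also works for uniform masks: one
constructs a shift of the edge values that offsets the entire difference, and
verifies it at every vertex. Our moves add up to such a shift, but we never
have to construct or verify it.

{\bf Local indistinguishability arguments} are the closest to ours, and the
idea of compensating on a single edge should be credited to them. For a
different protocol, Wang, 2019~\cite[Theorem~2]{wang} changes the inputs of two
non-colluding neighbors by opposite amounts and adjusts hidden parameters so
that the adversary's observations stay the same. Xiong and Li,
2021~\cite{xiong} reason similarly about edge-based perturbations. The
conclusion there is that the observations do not pin down an agent's input,
which is weaker than equality of distributions.

\subsection{\bfseries Summary of Our Contributions}

Our contribution is the proof; the protocol and the theorem are those
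of~\cite{gkc18}. The proof has two steps.
\begin{enumerate}
\item Moving one unit of input across one honest edge does not change the
distribution of the adversary's view.
\item When the honest agents are connected, such moves turn their inputs into
any other inputs with the same sum.
\end{enumerate}
The first step involves two agents and one random value, and the second
involves no randomness. The rank computation, spanning tree, induction over
edges and conditioning of~\cite{gkc18} are all dropped, as is the counting
of~\cite{chaum}.

Chaining small changes in this way is the standard hybrid
argument~\cite{goldreich}. We have not seen the theorem proved like this,
although an argument so elementary may be known informally.

Section~\ref{sec:pm} states the theorem, and Appendices~\ref{app:move}
and~\ref{app:main} contain its complete proof. Section~\ref{sec:ext} applies
the same argument when the adversarial agents do form a vertex cut.

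\section{\bfseries Notation and Preliminaries}
\label{sec:not}

Write $\Z_p=\{0,\ldots,p-1\}$, and write $\Z_{\geq 0}$ for the nonnegative
integers. The network is a simple undirected graph $\G=\{\V,\E\}$ on the agents
$\V=\{1,\ldots,n\}$, and $\N_i$ is the set of neighbors of agent $i$. For a
vector $x$ indexed by $\V$ and a set $\C\subset\V$, the restriction of $x$ to
$\C$ is $x_\C$.

\medskip
\begin{definition}{(Vertex cut)}
A set $\C\subset\V$ is a {\em vertex cut} if the subgraph induced by
$\V\setminus\C$ is disconnected.
\end{definition}
\medskip

A $k$-connected graph has no vertex cut with fewer than $k$ agents.

\subsection{\bfseries Problem Formulation}

Agent $i$ has an input $s_i\in\Z_q$, where $n$ and $q>1$ are public. Fix a set
$\C$ of passive adversarial agents. The honest agents $\H=\V\setminus\C$ induce
the subgraph $\G_\H$. The random variable $\view_\C(s)$ records the inputs,
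internal states and received messages of the agents in $\C$ when the protocol
runs on $s=(s_1,\ldots,s_n)$. We use the privacy notion of~\cite{gkc18}.

\medskip
\begin{definition}
\label{def:priv}
A protocol is {\em (perfectly) $\C$-private} if $\view_\C(s)$ and
$\view_\C(s')$ have the same distribution whenever $s,s'\in\Z_q^n$ satisfy
\begin{equation}
\label{eqn:adm}
s_\C=s'_\C \quad\text{and}\quad \sum_{i\in\H}s_i=\sum_{i\in\H}s'_i .
\end{equation}
\end{definition}

\section{\bfseries Privacy Protocol}
\label{sec:pm}

We recall the protocol of~\cite{gkc18}. Its parameter is a public integer
$p>n(q-1)$, which need not be prime.

\medskip
\noindent\fbox{\begin{minipage}{0.47\textwidth}
{\bf First phase.} Every agent $i$ sends to every neighbor $j$ an independent
uniform value $r_{ij}\in\Z_p$. It then forms its {\em effective input}
\begin{equation}
\label{eqn:eff}
\tilde s_i=\Big(s_i+\sum_{j\in\N_i}(r_{ji}-r_{ij})\Big)\bmod p .
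\end{equation}
{\bf Second phase.} The agents obtain $\sum_i\tilde s_i$ by running any average
consensus algorithm $\Pi$ on the values $n\tilde s_i$. They output
$\frac1n\left(\sum_i\tilde s_i \bmod p\right)$.
\end{minipage}}
\medskip

\noindent{\bf Correctness:} Each $r_{ij}$ is subtracted by $i$ and added by
$j$. Hence $\sum_i\tilde s_i \bmod p=\sum_i s_i$, because $0\leq\sum_i s_i<p$.

\medskip
As in~\cite{gkc18}, we assume the following.
\begin{itemize}
\item[{\bf A1:}] A first-phase message is seen only by its sender and its
recipient.
\end{itemize}
\medskip

Also as in~\cite{gkc18}, we take the worst case for the second phase and give
the adversary the entire vector $\tilde s$. Let $r$ be the vector of all the
$r_{ij}$, and let $r_\C$ list those with $i\in\C$ or $j\in\C$. Under {\bf A1},
the view is then
\begin{equation}
\label{eqn:view}
\view_\C(s)=(s_\C,\; r_\C,\; \tilde s).
\end{equation}
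Everything that $\C$ sees or computes in the first phase is a function of this
triple. Its observations in an actual run of $\Pi$ are a function of $\tilde s$
and fresh independent randomness. Privacy for~\eqref{eqn:view} therefore
implies privacy for every $\Pi$.

\subsection{\bfseries Privacy Guarantee}
\label{sec:pa}

Formulas~\eqref{eqn:eff} and~\eqref{eqn:view} make sense for every vector in
$\Z_{\geq0}^n$, and we use them to define $\view_\C(x)$ for all such $x$. We
picture $x$ as a placement of identical tokens, with $x_i$ tokens on agent $i$.
A token that passes between honest neighbors cannot be noticed, because it can
be absorbed into the random value that one sends to the other.

\medskip
\begin{lemma}
\label{lem:move}
Let $i$ and $j$ be honest neighbors, and let $y$ arise from
$x\in\Z_{\geq0}^n$ by moving one token from $i$ to $j$. Then $\view_\C(x)$ and
$\view_\C(y)$ have the same distribution.
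\end{lemma}
\medskip

The proof is in Appendix~\ref{app:move}. If $\G_\H$ is connected, repeated
moves can carry a token from any honest agent to any other. This gives the main
theorem of~\cite{gkc18}, which we prove in Appendix~\ref{app:main}.

\medskip
\begin{theorem}
\label{thm:main}
Let $\G$ be undirected and connected, and assume {\bf A1}. The protocol of
Section~\ref{sec:pm} is $\C$-private for every $\C$ that is not a vertex cut
of~$\G$.
\end{theorem}
\medskip

In a $(t+1)$-connected graph no set of at most $t$ agents is a vertex cut, so
we also recover the following.

\medskip
\begin{corollary}
Let $\G$ be undirected and $(t+1)$-connected, and assume {\bf A1}. The protocol
is $\C$-private whenever $|\C|\leq t$.
\end{corollary}

\section{\bfseries Illustration}
\label{sec:illus}

Take the cycle on agents $1,2,3,4$, in that order, with $\C=\{4\}$, $q=3$ and
$p=10$. We compare $s=(1,2,0,1)$ with $s'=(0,2,1,1)$. Suppose that
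\[
[r_{12},r_{21},r_{23},r_{32},r_{34},r_{43},r_{41},r_{14}]=[5,2,0,7,4,1,8,3].
\]
One token travels from agent $1$ through agent $2$ to agent $3$. Each step
lowers one random value by one, modulo $10$:
\[
\begin{array}{c|cc|c}
\text{tokens} & r_{12} & r_{23} & \text{effective inputs}\\ \hline
(1,2,0,1) & 5 & 0 & (3,2,0,9)\\
(0,3,0,1) & 4 & 0 & (3,2,0,9)\\
(0,2,1,1) & 4 & 9 & (3,2,0,9)
\end{array}
\]
Agent $4$ has the same view in all three rows, and the three choices of $r$ are
equally likely. The middle row is not in $\Z_q^n$, which is why we defined the
view for all token placements.

\section{\bfseries Extended Privacy}
\label{sec:ext}

If $\C$ is a vertex cut, tokens can still move freely inside each connected
component of $\G_\H$. This identifies exactly what the worst-case view reveals.

\medskip
\begin{theorem}
\label{thm:ext}
Let $\G$ be undirected, assume {\bf A1}, and let $\H_1,\ldots,\H_c$ be the
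vertex sets of the components of $\G_\H$. For $s,s'\in\Z_q^n$, the worst-case
views~\eqref{eqn:view} on $s$ and on $s'$ have the same distribution if and
only if $s_\C=s'_\C$ and $\sum_{i\in\H_k}s_i=\sum_{i\in\H_k}s'_i$ for
every~$k$.
\end{theorem}
\medskip

The proof is in Appendix~\ref{app:ext}. The ``if'' direction contains the
extension in~\cite[Corollary~2]{gkc18}, where $s$ and $s'$ have equal sums and
differ only on a set of honest agents lying in one component.

The ``only if'' direction shows that, for the worst-case view, the vertex cut
condition in Theorem~\ref{thm:main} is necessary. In particular, it cannot be
replaced by the condition that every honest agent has an honest neighbor,
which~\cite{gkc18} uses as an informal paraphrase. On the path $1,2,3,4,5$ with
$\C=\{3\}$, that condition holds, yet the view reveals $s_1+s_2$.

\section{\bfseries Summary}
\label{sec:dis}

We have reproved that the protocol of Gupta, Katz and Chopra, run on an
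undirected network with private first-phase links, is perfectly private against
passive adversarial agents who do not form a vertex cut. Uniformity of a single
random value hides the passage of one token across an honest edge, and
connectivity lets such passages rearrange the honest inputs at will.

\begin{thebibliography}{12}
\scriptsize

\bibitem{abbe}
E.~A. Abbe, A.~E. Khandani, and A.~W. Lo.
Privacy-preserving methods for sharing financial risk exposures.
{\em American Economic Review}, 102(3):65--70, 2012.

\bibitem{bell}
J.~Bell, K.~A. Bonawitz, A.~Gasc\'on, T.~Lepoint, and M.~Raykova.
Secure single-server aggregation with (poly)logarithmic overhead.
In {\em Proc. ACM CCS}, pages 1253--1269, 2020.

\bibitem{bonawitz}
K.~Bonawitz et al.
Practical secure aggregation for privacy-preserving machine learning.
In {\em Proc. ACM CCS}, pages 1175--1191, 2017.

\bibitem{chaum}
D.~Chaum.
The dining cryptographers problem: Unconditional sender and recipient
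untraceability. {\em Journal of Cryptology}, 1(1):65--75, 1988.

\bibitem{goldreich}
O.~Goldreich.
{\em Foundations of Cryptography: Basic Tools}.
Cambridge University Press, 2001.

\bibitem{ggcv}
N.~Gupta, S.~Gade, N.~Chopra, and N.~H. Vaidya.
Preserving statistical privacy in distributed optimization.
arXiv:2004.01312, 2020.

\bibitem{gkc18}
N.~Gupta, J.~Katz, and N.~Chopra.
Information-theoretic privacy in distributed average consensus.
arXiv:1809.01794, 2018.

\bibitem{gkc19}
N.~Gupta, J.~Katz, and N.~Chopra.
Statistical privacy in distributed average consensus on bounded real inputs.
In {\em American Control Conference}, pages 1836--1841, 2019.

\bibitem{sabater}
C.~Sabater, A.~Bellet, and J.~Ramon.
An accurate, scalable and verifiable protocol for federated differentially
private averaging. arXiv:2006.07218, 2020.

\bibitem{wang}
Y.~Wang.
Privacy-preserving average consensus via state decomposition.
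{\em IEEE Transactions on Automatic Control}, 2019. arXiv:1902.09576.

\bibitem{xiong}
Y.~Xiong and Z.~Li.
Privacy-preserved average consensus algorithms with edge-based additive
perturbations. arXiv:2109.02192, 2021.

\bibitem{zhao}
Y.~Zhao and H.~Sun.
Secure summation: Capacity region, groupwise key, and feasibility.
arXiv:2205.08458, 2022.

\end{thebibliography}

\appendix

\subsection{\bfseries Proof of Lemma~\ref{lem:move}}
\label{app:move}

Let $r'$ be $r$ with the single entry $r_{ij}$ lowered by one, modulo $p$.
Since $r$ is uniform, so is $r'$. As $i$ and $j$ are honest, the quantities
$x_i$, $x_j$ and $r_{ij}$ enter the view~\eqref{eqn:view} only through the
effective inputs of $i$ and $j$, and there only as
\[
x_i-r_{ij} \quad\text{and}\quad x_j+r_{ij} \pmod p .
\]
Passing from $(x,r)$ to $(y,r')$ changes neither expression. So the view
computed from $(x,r)$ equals the view computed from $(y,r')$. The first is
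$\view_\C(x)$, and the second is distributed as $\view_\C(y)$.
\hfill$\square$

\subsection{\bfseries Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $s$ and $s'$ satisfy~\eqref{eqn:adm}. They agree on $\C$ and place equally
many tokens on $\H$, so we can pair the honest tokens of $s$ with those of
$s'$. Since $\G_\H$ is connected, we can walk each honest token of $s$ in turn,
along edges of $\G_\H$, to the position of its partner. This turns $s$ into
$s'$, and by Lemma~\ref{lem:move} no step changes the distribution of the view.
\hfill$\square$

\subsection{\bfseries Proof of Theorem~\ref{thm:ext}}
\label{app:ext}

For the ``if'' direction, pair and walk the tokens as in
Appendix~\ref{app:main}, separately in each component.

For the converse, add up~\eqref{eqn:eff} over $\H_k$. The terms from edges
inside $\H_k$ cancel, and every edge leaving $\H_k$ ends in $\C$. Because
$0\leq\sum_{i\in\H_k}s_i<p$, we obtain
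\[
\sum_{i\in\H_k}s_i=\bigg(\sum_{i\in\H_k}\Big(\tilde s_i-
\sum_{j\in\N_i\cap\C}(r_{ji}-r_{ij})\Big)\bigg)\bmod p .
\]
The right side is a fixed function of the view, and so is $s_\C$. Two inputs
with identically distributed views therefore agree on $\C$ and have the same
sum on every $\H_k$.
\hfill$\square$

\end{document}
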